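# Selection of Stochastic Nash Equilibrium via Infrequent Resampling in Supermodular Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable sample distributed algorithm solves a stochastic game by best responses to sample averages, and may keep each sample for $k_f$ iterations. We ask which equilibrium it computes when there are several. We study supermodular games with strictly convex costs and a scalar, light-tailed shock to marginal costs, whose range is wide enough to make the extreme strategies dominant. Every such game has a *resilient* equilibrium, at which the displacement caused by any sampling error is reversed by an equally unlikely error of the opposite sign. It is unique for all but countably many values of the mean shock. With a common sample of size $N$ and $k_f$ sufficiently large, the long-run iterate lies, with high probability, between the resilient equilibria of two games whose means differ from the true mean by $O(N^{-1/2})$. The bound does not depend on the number of equilibria. We also treat increasing sample sizes, moving windows, and private samples of widely separated sizes. Examples show that the resampling frequency and the ranking of the sample sizes can each change the selected equilibrium.

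**Key words.** Stochastic Nash equilibrium; resampling; sample size schedule; supermodular game; equilibrium selection; hysteresis.

# 1 Introduction

Best response schemes for stochastic Nash equilibrium (SNE) problems replace expected costs by sample averages. The size of the samples and the frequency with which they are renewed are usually regarded as controls of accuracy and computing time. This paper shows that they can also decide which equilibrium is computed, and identifies that equilibrium for a class of supermodular games.

The *variable sample distributed algorithm* (VSDA) was proposed by Zhang, Wang and Dong [19]. They examined numerically a version that resamples every $k_f$ iterations. They also observed a "bucket effect", in which the decision maker with the fewest observations limits the accuracy of all. Their analysis assumes a contraction, so the equilibrium is unique. Contraction also underlies the rates obtained for sampled best responses by Lei and Shanbhag [9]. Convergence has been proved for potential games [8], and Xiao and Shanbhag [15] treat nonsmooth costs. To our knowledge, this literature does not determine which of several stable equilibria is reached.

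Selection by rare errors is usually studied with the theory of Freidlin and Wentzell [5]. It was applied to games by Kandori, Mailath and Rob [7] and Young [16], and to stochastic gradient descent by Azizian et al. [1]. These works assume finitely many recurrent classes or critical components. Their answer is a minimum over spanning trees of transition costs, valid as the noise vanishes in a fixed problem. Ellison [3] gave sufficient conditions that compare the cost of leaving a state with the cost of returning to it. Young [17] showed that the sample sizes of the least informed agents determine the outcome of a bargaining process in which past actions are sampled. Payoff shocks also select equilibria among forward-looking players [2] and in global games [4].

Our starting point is that a reused sample produces hysteresis: the players have time to move to another equilibrium, and they may stay there after the sample is discarded. We use the monotonicity of best responses [14, 12], known in physics as the no-passing rule [11]. Sethna et al. [13] derived return-point memory from this rule, and our barrier arguments adapt theirs. The equilibrium we find is the counterpart of the state produced by alternating-field demagnetization [18]. Systems of independent relays with random input were studied by Mayergoyz and Korman [10]. The device of comparing a game with a translated copy is borrowed from global games [4].

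Our contributions, all under Conditions (A1–2) below, are as follows.

* We define resilient equilibria and prove that they exist, increase with the mean shock, and are unique outside a countable set of means. For symmetric noise they do not depend on the noise distribution.
* For a common sample and large $k_f$, we prove an explicit finite-sample selection bound. It needs no contraction, no potential and no finiteness of the equilibrium set. Its exponent is optimal for Gaussian noise.
* For nonexceptional means, an isolated resilient equilibrium and large $k_f$, we show that slow linear schedules converge to this equilibrium with high probability. We also find the critical growth of the sample size for convergence in probability.
* For private samples of widely separated sizes, we identify the selection and show that it can depend on which player has the smallest sample.

Section 2 describes the model. Section 3 develops resilient equilibria, and Section 4 proves the convergence results. Section 5 treats frequent resampling and moving windows. Auxiliary proofs are in the appendix.

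# 2 Supermodular Games and the Resampling Algorithm

Inequalities and absolute values of vectors are componentwise, and $\wedge,\vee$ denote the componentwise minimum and maximum. A scalar used in place of a vector stands for the vector with all entries equal to it.

## 2.1 Description

Player $i\in I=\{1,\dots,M\}$ chooses $x_i$ in a nondegenerate compact box $X_i\subset\mathbb R^{m_i}$. Write
$$X=\prod_i X_i=[x^{\min},x^{\max}],\qquad W=\|x^{\max}-x^{\min}\|_1 .$$
The cost of player $i$ is
$$f_i(x,\xi)=c_i(x)-\xi\, b_i^\top x_i, \tag{2.1}$$
where $\xi$ is a real random variable, such as a demand intercept, and $b_i$ has positive entries. Let $\Gamma(\nu)$ be the game with costs $f_i(\cdot,\nu)$. The true SNE problem is $\Gamma(\mu)$, where $\mu=\mathbb E\xi$.

**(A1)** Each $c_i$ is continuously differentiable, and strictly convex in $x_i$. Each component of $\nabla_{x_i}c_i(x)$ is nonincreasing in every coordinate of $x$ other than its own. There are constants $B,L>0$ with
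$$|\nabla_{x_i}c_i(x)|\le Bb_i,\qquad |\nabla_{x_i}c_i(x_i,x_{-i})-\nabla_{x_i}c_i(x_i,x'_{-i})|\le L\|x_{-i}-x'_{-i}\|_\infty b_i .$$

**(A2)** We have $|\mu|<B$. With $\zeta=\xi-\mu$, the function $\Lambda(\lambda)=\log\mathbb E e^{\lambda\zeta}$ is finite on an open interval containing $0$, on which $\Lambda'$ takes both values $\pm2B$.

The condition on $\zeta$ holds for Gaussian and Laplace noise, and for bounded noise whose support extends beyond both $-2B$ and $2B$. If $|\mu|\ge B$, every player has a dominant strategy and there is nothing to select.

Let $v_0>0$ and $v$ be the minimum and maximum of $\Lambda''$ on $\{\lambda:|\Lambda'(\lambda)|\le 2B\}$. The rate function $J(t)=\sup_\lambda\{\lambda t-\Lambda(\lambda)\}$ satisfies
$$J(0)=J'(0)=0,\qquad 1/v\le J''\le 1/v_0\quad\text{on }[-2B,2B]. \tag{2.2}$$

## 2.2 The algorithm

For $\theta\in\mathbb R^M$, define the best response mapping
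$$h_\theta(x)=\Big(\arg\min_{z\in X_i}f_i(z,x_{-i},\theta_i)\Big)_{i\in I}.$$
By (2.1), this is the sample average best response when player $i$ has sample mean $\theta_i$.

---

**Algorithm 1:** VSDA with resampling.

**Inputs:** An initial point $x[0]\in X$, a resampling period $k_f$, and the sample sizes.

**Step 1.** At the start of epoch $j=1,2,\dots$, draw new i.i.d. observations of $\xi$. Let $\theta_i$ be the mean of player $i$'s sample.

**Step 2.** For $(j-1)k_f<k\le jk_f$, set $x[k]=h_\theta(x[k-1])$. Return to Step 1.

---

This is Algorithm 3 of [19], run without a stopping test and with sample sizes that change only at resampling times. We consider two cases. With a *common sample*, all players use the same observations. With *ranked samples*, they use independent samples of widely separated sizes $N^1<\dots<N^M$; the precise separation is given in Theorem 4.3.

## 2.3 Monotonicity property

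**Property 1.** *Under (A1), $h_\theta(x)$ is continuous and nondecreasing in $(x,\theta)$. Its $i$th block equals $\max X_i$ if $\theta_i\ge B$, and $\min X_i$ if $\theta_i\le -B$. Moreover, for $\epsilon\ge0$,*
$$x'\le x+\epsilon,\quad \theta'\le\theta-L\epsilon\quad\Longrightarrow\quad h_{\theta'}(x')\le h_\theta(x). \tag{2.3}$$

The proof is in the appendix. Let $\omega_i[k]$ be the sampling error $\theta_i-\mu$ at iteration $k$, truncated to $[-2B,2B]$. By Property 1, the truncation has no effect on the iterates:
$$x[k]=h_{\mu+\omega[k]}(x[k-1]). \tag{2.4}$$

Call $z\in X$ a *supersolution* for $\theta$ if $h_\theta(z)\le z$, and a *subsolution* if $h_\theta(z)\ge z$. A supersolution remains one when $\theta$ decreases, and a subsolution remains one when $\theta$ increases. The supersolutions include $x^{\max}$ and are closed under infima. The subsolutions include $x^{\min}$ and are closed under suprema. We may therefore define
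$$
\begin{aligned}
\mathcal U_\theta x&=\text{the least supersolution for $\theta$ above }x,\\
\mathcal D_\theta x&=\text{the greatest subsolution for $\theta$ below }x .
\end{aligned}
$$

**Property 2.** *Both operators are nondecreasing in $x$ and $\theta$. If $x$ is a subsolution for $\theta$, then $h_\theta^n(x)$ increases to $\mathcal U_\theta x$, which is a fixed point of $h_\theta$. If $x$ is a supersolution, then $h_\theta^n(x)$ decreases to the fixed point $\mathcal D_\theta x$.*

The first statement follows from the definitions. For the second, the iterates increase to a fixed point and stay below every supersolution above $x$. The third is symmetric.

The substitution $(x,\xi)\mapsto(-x,-\xi)$ preserves (A1–2) and exchanges the two operators. We call the resulting version of a statement its *mirror image*.

# 3 Resilient Nash Equilibrium

## 3.1 Definition

We first pair upward and downward errors that are equally unlikely on the exponential scale. For $a\ge0$, let
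$$t^\pm(a)=\max\{t\in[0,2B]:J(\pm t)\le a\},\qquad \bar a=\max\{J(2B),J(-2B)\}.$$
For each *level* $s\ge0$, define $u(s),d(s)\in\mathbb R^M$ by
$$
\begin{aligned}
&\text{common sample:}&& u_i(s)=t^+(s), && d_i(s)=t^-(s);\\
&\text{ranked samples:}&& u_i(s)=t^+\big((s-(i-1)\bar a)_+\big), && d_i(s)=t^-\big((s-(i-1)\bar a)_+\big).
\end{aligned}
$$
In the ranked case, a player's error reaches its full size before a better informed player errs at all. In both cases $u$ and $d$ are continuous and nondecreasing, vanish at $0$, and equal $2B$ from some level $\bar s$ on. For $\nu\in[-B,B]$, write
$$U_s^\nu=\mathcal U_{\nu+u(s)},\qquad D_s^\nu=\mathcal D_{\nu-d(s)} .$$

**Definition 3.1 (Resilient Nash equilibrium).** *An equilibrium $x$ of $\Gamma(\nu)$ is upper resilient if $D_s^\nu U_s^\nu x\le x$ for all $s\ge0$. It is lower resilient if $U_s^\nu D_s^\nu x\ge x$ for all $s\ge0$. It is resilient if it is both.*

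Property 2 gives this an algorithmic meaning. Start from $x$ and iterate best responses to convergence under an upward error. Then do the same under the equally unlikely downward error. Upper resilience says that no coordinate ends above its starting value.

If $\zeta$ is symmetric, then $t^+=t^-$, and this function sweeps out $[0,2B]$. The definition then does not depend on the law of $\zeta$.

## 3.2 Existence and uniqueness

**Theorem 3.1.** *Suppose that (A1–2) hold. In both sampling cases:*

*(a) $\Gamma(\nu)$ has a resilient equilibrium for every $\nu\in[-B,B]$.*

*(b) Let $-B\le\nu<\nu'\le B$. If $x$ is lower resilient in $\Gamma(\nu)$ and $y$ is upper resilient in $\Gamma(\nu')$, then $x\le y$.*

*(c) Any choice $x^\circ(\nu)$ of resilient equilibria is nondecreasing in $\nu$. At all but countably many $\nu\in(-B,B)$, it is continuous and $x^\circ(\nu)$ is the only resilient equilibrium.*

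**Proof of Theorem 3.1.** (a) We omit the superscript $\nu$. We show that there is a least upper resilient equilibrium, and that it is also lower resilient. Every point $D_sz$ is a subsolution for $\nu$, so
$$D_sz\le w\quad\Longrightarrow\quad D_sz\le D_0w. \tag{3.5}$$

Let $\mathcal R$ be the set of upper resilient equilibria. By (3.5), it contains $D_0x^{\max}$. The point $w=\inf\mathcal R$ is a supersolution for $\nu$, so $x=D_0w$ is an equilibrium. For all $y\in\mathcal R$ and all $s$,
$$D_sU_sx\le D_sU_sy\le y .$$
Hence $D_sU_sx\le w$, and (3.5) gives $D_sU_sx\le x$. Thus $x$ is the least element of $\mathcal R$.

Now fix $s$, and put
$$z=U_sD_sx,\qquad x'=D_0(x\wedge z).$$
Both $x$ and $z$ are supersolutions for $\nu$, so $x'$ is an equilibrium. For any level $\sigma$, the point $p=D_\sigma U_\sigma x'$ satisfies $p\le D_\sigma U_\sigma x\le x$. It also satisfies $p\le z$:

* If $\sigma\le s$, then $p\le U_\sigma x'\le U_sz=z$.
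* If $\sigma>s$, then $p$ is a subsolution for $\nu-d(s)$ lying below $x$. Hence $p\le D_sx\le z$.

Therefore $p\le x\wedge z$, and (3.5) gives $p\le x'$. This shows that $x'\in\mathcal R$. By minimality, $x\le x'\le z=U_sD_sx$. Since $s$ was arbitrary, $x$ is lower resilient.

(b) Choose $0=s_0<\dots<s_r=\bar s$ with $d(s_{l+1})\le d(s_l)+\nu'-\nu$. We prove $x\le U_{s_l}^{\nu'}y$ by downward induction on $l$. For $l=r$, the right side is $x^{\max}$ by Property 1.

Suppose the claim holds for $l+1$. Since $\nu-d(s_l)\le\nu'-d(s_{l+1})$,
$$D_{s_l}^\nu x\le D_{s_{l+1}}^{\nu'}U_{s_{l+1}}^{\nu'}y\le y .$$
Consequently $x\le U_{s_l}^\nu D_{s_l}^\nu x\le U_{s_l}^{\nu'}y$. For $l=0$, the claim reads $x\le y$.

(c) Monotonicity follows from (b), and a monotone function has at most countably many discontinuities. By (b), every resilient equilibrium of $\Gamma(\nu)$ lies between the left and right limits of $x^\circ$ at $\nu$. ■

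From now on we fix a choice $x^\circ$. We call $\mu$ *regular* if $x^\circ$ is continuous at $\mu$; by (b), this does not depend on the choice. For $0<\eta\le B-|\mu|$, define the box
$$Y_\eta=[x^\circ(\mu-\eta),\,x^\circ(\mu+\eta)] .$$
If $\mu$ is regular, $Y_\eta$ shrinks to $x^\circ(\mu)$ as $\eta\to0$.

## 3.3 A pathwise bound

The next two lemmas are deterministic. Fix $0<\eta\le B-|\mu|$ and an integer $q\ge4LW/\eta$. The first lemma replaces the limit in Property 2 by $q$ iterations.

**Lemma 3.1.** *Let $z$ be a supersolution for $\theta$. Starting below $z$, any $q$ best response iterations with parameters at most $\theta-\eta/4$ end below $\mathcal D_\theta z$.*

The proof is in the appendix.

Put $\nu=\mu+\eta$ and $y=x^\circ(\nu)$. A *ladder* is a sequence $0=s_0<\dots<s_r$, with $r\ge1$, such that
$$d(s_{l+1})\le d(s_l)+\eta/4\quad(l<r),\qquad D_{s_r}^\nu x^{\max}\le y. \tag{3.6}$$
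The second condition is automatic if $d(s_r)=2B$. For $0\le l<r$, we use two terms.

* An *$l$-surge* is an iteration $n$ with $\omega[n]\not\le u(s_l)+\eta$.
* An *$l$-reset* is a run of $q$ consecutive iterations with $\omega[n]\le-d(s_l)+\eta/2$.

No iteration of an $l$-reset is an $l$-surge.

**Lemma 3.2.** *Let $x[\cdot]$ satisfy (2.4), and fix a ladder. Suppose that, for each $l<r$, the iterations $1,\dots,k$ contain an $l$-reset that comes after all their $l$-surges. Then $x[k]\le x^\circ(\mu+\eta)$.*

**Proof of Lemma 3.2.** Put $z_l=U_{s_l}^\nu y$ for $l<r$, and $z_r=x^{\max}$. Then $z_0=y$ and $z_l\ge y$. Each $z_l$ is a supersolution for $\nu+u(s_l)$. By resilience and (3.6), $D_{s_l}^\nu z_l\le y$ for all $l\le r$. With the convention that there are no $r$-surges, we have two facts.

(i) An iteration that is not an $l$-surge preserves the bound $x\le z_l$. For $l<r$ this holds because its parameter is at most $\nu+u(s_l)$. For $l=r$ it is trivial.

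(ii) An $l$-reset turns the bound $x\le z_{l+1}$ into $x\le y$. Indeed, its parameters are at most
$$\nu-d(s_l)-\eta/2\le\nu-d(s_{l+1})-\eta/4,$$
so Lemma 3.1 applies with $\theta=\nu-d(s_{l+1})$ and $z=z_{l+1}$.

By (ii) with $l=r-1$, there is a last time $\tau\le k$ at which $x[\tau]\le y$. Suppose that $\tau<k$. By (i), iteration $\tau+1$ is a $0$-surge. Let $l$ be the largest index for which $(\tau,k]$ contains an $l$-surge. By (i), $x[n]\le z_{l+1}$ for $\tau\le n\le k$. By hypothesis, $(\tau,k]$ contains an $l$-reset. Fact (ii) now contradicts the choice of $\tau$. ■

The lemma also gives a way to compute $x^\circ$ when $\mu$ and $J$ are known. Take levels $0=s_0<\dots<s_r=\bar s$ along which both $u$ and $d$ have increments at most $\eta/4$. Run $q$ iterations at each of the parameters
$$\mu+u(s_{r-1}),\ \ \mu-d(s_{r-1}),\ \ \dots,\ \ \mu+u(s_0),\ \ \mu-d(s_0).$$
By Lemma 3.2 and its mirror image, these $2rq$ iterations end in $Y_\eta$ from every initial point. This is the demagnetization procedure mentioned in the introduction.

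# 4 Convergence Analysis

We now show that random resampling satisfies the hypothesis of Lemma 3.2 with high probability. Put $\kappa=\eta^2/(2v)$. The following two lemmas are proved in the appendix.

**Lemma 4.1.** *Let $\bar\zeta$ be the mean of $N$ independent copies of $\zeta$, and let $\omega$ be its truncation to $[-2B,2B]$. For $a\ge0$,*
$$\mathbb P\{\omega>t^+(a)+\eta\}\le\exp\{-N(a+\kappa+\eta\, t^+(a)/v)\}. \tag{4.7}$$
*If $N\ge32v/\eta^2$, then also*
$$\mathbb P\{\omega\le-t^-(a)+\eta/2\}\ge\mathbb P\{\bar\zeta\le-t^-(a)+\eta/2\}\ge\tfrac12e^{-Na}. \tag{4.8}$$

**Lemma 4.2.** *Consider a finite or infinite sequence of independent epochs. Suppose that epoch $j$ is a surge with probability $p_j$, a reset with probability $\pi_j$, and never both. If $\sum_jp_j<\infty$ and $p_j\le\rho\pi_j$ for all $j$, then some reset comes after all surges, except with probability at most $\rho+\exp(-\sum_j\pi_j)$.*

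Throughout this section we take $q=k_f$. An epoch with $\omega\le-d(s_l)+\eta/2$ is then an $l$-reset.

## 4.1 Fixed sample size

**Theorem 4.1.** *Suppose that (A1–2) hold and that Algorithm 1 uses a common sample of size $N$. Let*
$$0<\eta\le B-|\mu|,\qquad k_f\ge\frac{4LW}{\eta},\qquad N\ge\frac{32v}{\eta^2}.$$
*Then, for every initial point and every $j\ge1$,*
$$\mathbb P\{x[jk_f]\notin Y_\eta\}\le Ce^{-N\eta^2/(2v)}+2\Big\lceil\frac{8B}{\eta}\Big\rceil\exp\Big(-\frac j2e^{-N\bar a}\Big), \tag{4.9}$$
*where $C=4/(1-e^{-8\sqrt{v_0/v}})$.*

**Proof of Theorem 4.1.** Use the ladder
$$r=\lceil8B/\eta\rceil,\qquad s_l=J(-\min\{l\eta/4,\,2B\}). \tag{4.10}$$
For $0\le t\le2B$, (2.2) gives $J(\sqrt{v_0/v}\,t)\le t^2/(2v)\le J(-t)$. Hence $t^+(s_l)\ge\sqrt{v_0/v}\;l\eta/4$ for $l<r$.

By Lemma 4.1, an epoch is an $l$-reset with probability at least $\frac12e^{-Ns_l}\ge\frac12e^{-N\bar a}$. The ratio of its $l$-surge probability to its $l$-reset probability is at most
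$$\rho_l=2\exp\{-N\kappa-N\eta\,t^+(s_l)/v\}\le2e^{-N\kappa}e^{-8l\sqrt{v_0/v}}.$$
Apply Lemma 4.2 to epochs $1,\dots,j$ and sum over $l<r$. By Lemma 3.2, the probability that $x[jk_f]\not\le x^\circ(\mu+\eta)$ is at most half the right side of (4.9). The mirror image gives the other half. ■

The last term in (4.9) vanishes as $j\to\infty$. For regular $\mu$, the long-run distribution therefore concentrates at $x^\circ(\mu)$ as $N$ and $k_f$ tend to infinity in any manner. A period $k_f$ of order $\sqrt N$ allows $\eta$ of order $N^{-1/2}$.

For Gaussian noise with variance $\sigma^2$, the long-run bound is at most $4.01\,e^{-N\eta^2/(2\sigma^2)}$ for every game satisfying (A1). This exponent cannot be improved. Take $c_i=x_i^2/2$, $b_i=1$ and $X_i=[-B,B]$. Then $x^\circ(\nu)=\nu$, and for $\eta<B-|\mu|$ the left side of (4.9) equals $\mathbb P\{|\bar\zeta|>\eta\}$.

## 4.2 Variable sample schedules

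Let the common sample have size $N_j$ in epoch $j$. Write $x^\circ=x^\circ(\mu)$, and define the level needed to reach it from both ends of $X$:
$$a^*=\inf\{s\ge0:\ D_s^\mu x^{\max}\le x^\circ\le U_s^\mu x^{\min}\}\le\bar a .$$
By monotonicity, both inequalities in this definition hold for every $s>a^*$.

**Theorem 4.2.** *Suppose that (A1–2) hold, the sample is common, $\mu$ is regular, and $x^\circ$ is an isolated equilibrium of $\Gamma(\mu)$.*

*(a) There are $k_0,C',\gamma>0$ such that, for every $k_f\ge k_0$, every integer $T\ge1$ and every initial point, the linear schedule $N_j=\lceil j/T\rceil$ gives*
$$\mathbb P\Big\{\lim_{k\to\infty}x[k]=x^\circ\Big\}\ge1-C'T^{-\gamma}.$$

*(b) For each $a>a^*$ there is $k_0(a)$ with the following property. If $k_f\ge k_0(a)$, $N_j\to\infty$ and $\sum_je^{-aN_j}=\infty$, then $x[jk_f]\to x^\circ$ in probability from every initial point.*

*(c) If $\sum_je^{-aN_j}<\infty$ for some $a\in(0,a^*)$, then for every $k_f$ this convergence fails from $x^{\min}$ or from $x^{\max}$.*

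**Proof of Theorem 4.2.** Choose $\eta$ so small that $x^\circ$ is the only equilibrium of $\Gamma(\mu)$ in $Y_\eta$. In (a) and (b) we require $k_f\ge4LW/\eta$.

The upper corner of $Y_\eta$ is a supersolution for $\mu$, and the lower corner is a subsolution. By Property 2, their iterates under $h_\mu$ converge to equilibria in $Y_\eta$, hence to $x^\circ$. Continuity and monotonicity then give the following statement.

(S) For every $\delta>0$ there are $m\ge1$ and $\epsilon>0$ such that, if $x[k]\in Y_\eta$ and the next $mk_f$ errors are at most $\epsilon$ in absolute value, then $\|x[k+mk_f]-x^\circ\|_\infty\le\delta$.

(a) Use the ladder (4.10) and an integer $n\ge32v/\eta^2$. Consider all epochs with $N_j\ge n$. By Lemma 4.1, their surge probabilities are summable, and Lemma 4.2 applies with $\rho=2e^{-n\kappa}$. Exactly $T$ of these epochs have $N_j=n$. By Lemma 3.2 and its mirror image, $x[k]\in Y_\eta$ for all large $k$, except with probability at most
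$$2r\big(2e^{-n\kappa}+\exp(-\tfrac T2e^{-n\bar a})\big).$$
Chernoff's bound and the Borel–Cantelli lemma give $\omega[k]\to0$ almost surely. By (S), $x[k]\to x^\circ$ almost surely outside the exceptional event. For large $T$, take $n=\lfloor(\log T)/(2\bar a)\rfloor$. This gives the claim with $\gamma=\kappa/(2\bar a)$. Enlarging $C'$ covers the remaining $T$.

(b) Fix $s\in(a^*,a)$. If $t^-(a)<2B$, decrease $\eta$ so that $\eta\le t^-(a)-t^-(s)$. Then
$$D_a^{\mu+\eta}x^{\max}\le D_s^\mu x^{\max}\le x^\circ\le x^\circ(\mu+\eta).$$
If $t^-(a)=2B$, the left side equals $x^{\min}$. In both cases there is a ladder with $s_r=a$. Decrease $\eta$ further, if necessary, so that the same holds for the mirror image.

Given $n\ge32v/\eta^2$, choose $j_0$ such that $N_j\ge n$ for $j\ge j_0$. Lemmas 3.2, 4.1 and 4.2 give
$$\mathbb P\{x[jk_f]\not\le x^\circ(\mu+\eta)\}\le r\Big(2e^{-n\kappa}+\exp\Big(-\frac12\sum_{j'=j_0}^je^{-aN_{j'}}\Big)\Big).$$
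Let $j\to\infty$ and then $n\to\infty$. Together with the mirror image, this shows that $\mathbb P\{x[jk_f]\in Y_\eta\}\to1$. The errors tend to zero in probability, so (S) completes the proof.

(c) One of the two inequalities defining $a^*$ fails at $s=a$. By symmetry, suppose that $x^\circ\not\le z:=U_a^\mu x^{\min}$. By Chernoff's bound, no epoch has an error above $t^+(a)$ with probability at least $\prod_j(1-e^{-aN_j})>0$. On this event, the iterates from $x^{\min}$ stay in the closed set $\{x\in X:x\le z\}$, which does not contain $x^\circ$. ■

For $N_j\sim c\log j$ and $a^*>0$, the critical constant is thus $c=1/a^*$. Parts (b) and (c) are analogous to Hajek's criterion for simulated annealing [6]. The schedules of [19] satisfy $\sum_j\alpha^{N_j}<\infty$ for every $\alpha\in(0,1)$. When $a^*>0$, they fail with positive probability from some initial point by (c). By (a), a slow linear schedule makes that probability small.

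## 4.3 Bucket effect in selection

In this subsection, $x^\circ$ and $Y_\eta$ are defined with the ranked functions $u$ and $d$.

**Theorem 4.3.** *Suppose that (A1–2) hold, $0<\eta\le B-|\mu|$ and $k_f\ge4LW/\eta$. Let the players use independent samples of fixed sizes satisfying*
$$N^1\ge32v/\eta^2,\qquad N^{i+1}\ge(1+2\bar a/\kappa)(N^1+\dots+N^i)\quad(i<M).$$
*Then, from every initial point,*
$$\limsup_{j\to\infty}\mathbb P\{x[jk_f]\notin Y_\eta\}\le M^22^{M+1}\lceil8B/\eta\rceil\,e^{-N^1\eta^2/(4v)}.$$

**Proof of Theorem 4.3.** Take the levels $(i-1)\bar a+J(-n\eta/4)$ for $i\in I$ and $0\le n<\lceil8B/\eta\rceil$, followed by $M\bar a$. They form a ladder with $r=M\lceil8B/\eta\rceil$.

Consider a level $s_l=(i-1)\bar a+a$ with $0\le a<\bar a$. A player $i'<i$ cannot cause an $l$-surge, because $u_{i'}(s_l)=2B$. By (4.7), player $i$ causes one with probability at most $e^{-N^i(a+\kappa)}$. A player $i'>i$ causes one with probability at most $e^{-N^{i'}\kappa}\le e^{-N^i(a+\kappa)}$.

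By (4.8) and independence, an epoch is an $l$-reset with probability at least
$$2^{-M}\exp\Big(-aN^i-\bar a\sum_{i'<i}N^{i'}\Big)\ge2^{-M}e^{-N^i(a+\kappa/2)}.$$
Lemma 4.2 therefore applies with $\rho=M2^Me^{-N^1\kappa/2}$. Sum over the levels, apply Lemma 3.2 and its mirror image, and let $j\to\infty$. ■

**Example 4.1.** Let $M=2$, $X_i=[0,1]$, $\xi\sim\mathcal N(0,1)$, and
$$f_i=\tfrac1{20}x_i^2-(x_{-i}-\beta_i+\xi)x_i,\qquad(\beta_1,\beta_2)=(0.2,\,0.7).$$
We may take $B=1$. The best response is the projection of $10(x_{-i}-\beta_i+\theta_i)$ onto $[0,1]$.

Suppose that player 1 has the smaller sample. The point $(1,1)$ is an equilibrium of $\Gamma(-0.1)$ and is trivially upper resilient. Write $t=u_1(s)=d_1(s)$. If $t\le0.6$, then $d_2(s)=0$, and $(1,1)$ remains fixed under the downward error. If $t>0.6$, then $(1,1)$ is the only supersolution under the upward error. Hence $(1,1)$ is resilient, and Theorem 3.1(b) gives $x^\circ(\nu)=(1,1)$ for $-0.1<\nu\le B$.

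The game is invariant under $(x_1,x_2,\xi)\mapsto(1-x_2,1-x_1,-\xi)$. Thus the algorithm selects $(1,1)$ when player 1 has the much smaller sample, and $(0,0)$ when player 2 does. This difference persists as both sample sizes tend to infinity.

# 5 Other Resampling Schemes

## 5.1 Frequent resampling

The lower bound on $k_f$ cannot be dropped, and its linear dependence on $W$ is necessary. Fix an integer $A\ge11$. Let $M=2$, $X_i=[0,A+6]$, $\xi\sim\mathcal N(0,1)$, and
$$f_i=\phi(x_i)-(x_{-i}+\xi)x_i,\qquad\phi'(w)=w+\min\{1,\,1-(w-A)/2\}.$$
Conditions (A1–2) hold with $L=1$ and $W=2(A+6)$. The best response is $g(x_{-i}+\theta_i)$, where $g(w)$ is the projection of $\max\{w-1,\,2w-A-2\}$ onto $[0,A+6]$.

The equilibria are $x^{\min}$, $(A+2,A+2)$ and $x^{\max}$. Up to a common constant, the potential $\phi(x_1)+\phi(x_2)-x_1x_2$ takes the values $0$, $2(A+1)$ and $2(A-3)$ at these points. Its global minimizer is therefore $x^{\min}$.

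**Proposition 5.1.** *In this game, with a common sample of fixed size $N$ and any initial point,*
$$\lim_{N\to\infty}\liminf_{j\to\infty}\mathbb P\{x[jk_f]=\hat x\}=1,$$
*where $\hat x=x^{\max}$ if $k_f\ge20(A+6)$, and $\hat x=x^{\min}$ if $k_f\le A/11$.*

**Proof of Proposition 5.1.** For a common parameter $\theta$, the point $x^{\max}$ is fixed if $\theta\ge-2$, and it is the only supersolution if $\theta>1$. For every $t\ge0$, either $-\frac12-t\ge-2$ or $-\frac12+t>1$. Hence $x^{\max}$ is resilient in $\Gamma(-\frac12)$. Theorem 3.1(b) gives $Y_{0.4}=\{x^{\max}\}$, and Theorem 4.1 proves the first case.

Now let $k_f\le A/11$. By monotonicity it suffices to start from $x^{\max}$. Both coordinates then share a value $w[k]$. Let $\theta_j\sim\mathcal N(0,1/N)$ be the sample mean in epoch $j$, and consider the last $H=\lceil e^{20N}\rceil$ epochs up to the time of observation.

An epoch with $\theta_j\le-6$ brings $w$ to at most $A-1$. If it is followed by $2A$ epochs with means at most $\frac12$, then $w$ reaches $0$. This pattern has probability $e^{-18N+o(N)}$. It therefore occurs among the $H$ epochs with probability tending to one.

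After the pattern, the iterations in epoch $j$ obey
$$w[k]=(w[k-1]+\theta_j-1)_+$$
as long as the right side is at most $A$. This recursion is monotone within each epoch. Started from $0$, its value at the end of epoch $j$ is at most $k_fS_j$, where
$$S_j=\max_{0\le n\le j}\ \sum_{j-n<j'\le j}(\theta_{j'}-1).$$
Since $\mathbb Ee^{2N(\theta_j-1)}=1$, the maximal inequality for nonnegative martingales gives $\mathbb P\{S_j>11\}\le e^{-22N}$. Except with probability $He^{-22N}\to0$, the recursion thus stays at or below $11k_f\le A$ and remains valid until the time of observation. Finally, $\mathbb P\{S_j>0\}\le\sum_{n\ge1}e^{-nN/2}\to0$. ■

Thus fresh sampling selects the potential minimizer in this game, while infrequent resampling selects the opposite corner of $X$.

## 5.2 Moving windows

Observations can also be reused without a resampling period. Let $\xi_1,\xi_2,\dots$ be i.i.d., and let iteration $k$ use the common sample $\xi_k,\dots,\xi_{k+N-1}$. The selection is the same as in Theorem 4.1.

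**Theorem 5.1.** *Suppose that (A1–2) hold and $0<\eta\le B-|\mu|$. For the moving window scheme and every initial point,*
$$\limsup_{N\to\infty}\frac1N\log\limsup_{k\to\infty}\mathbb P\{x[k]\notin Y_\eta\}\le-\frac{\eta^2}{2v}.$$

**Proof of Theorem 5.1.** Take $q=\lceil4LW/\eta\rceil$ and the ladder (4.10). Fix $l<r$ and let $N$ be large.

Any $q$ consecutive windows share $N-q+1$ observations and involve $2(q-1)$ others. Suppose that the shared values of $\zeta$ have mean at most $-t^-(s_l)+\eta/4$, and that the other values are nonpositive. Each of the $q$ errors is then at most $-t^-(s_l)+\eta/4+2Bq/N$, so these iterations form an $l$-reset. By (4.8) with $\eta/2$ in place of $\eta$, this event has probability at least $ce^{-Ns_l}$, where $c=\frac12\mathbb P\{\zeta\le0\}^{2q}>0$.

Fix $\delta>0$ and put $H=\lceil e^{N(s_l+\delta)}\rceil$. Divide the last $2NH$ iterations up to $k$ into $H$ blocks of length $2N$. The first $q$ iterations of different blocks use disjoint observations. Hence the probability of no $l$-reset in these blocks is at most $\exp(-ce^{N\delta})$. By (4.7), the probability of an $l$-surge in them is at most
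$$2NHe^{-N(s_l+\kappa)}\le4Ne^{-N(\kappa-\delta)}.$$
Sum over $l$ and apply Lemma 3.2 and its mirror image. Then let $N\to\infty$ and $\delta\to0$. ■

# 6 Conclusion

For supermodular games satisfying (A1–2), best responses to large and infrequently renewed samples select a resilient equilibrium at every regular mean. This equilibrium is characterized by two families of order inequalities. With a common sample, the long-run error, measured as a shift of the mean, is of order $N^{-1/2}$ regardless of the number of equilibria. The resampling period and the ranking of the sample sizes can both change the outcome.

The waiting time in (4.9) is exponential in $N$, so Theorem 4.1 does not describe short runs with large samples. Our proofs also rely on arranging the sampling errors in a single chain of nested boxes. They do not cover general vector-valued shocks or private samples of comparable sizes. Whether these cases admit a similar characterization remains open.

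# Appendix

**Proof of Property 1.** Continuity follows from compactness and the uniqueness of the minimizers. If $\theta_i\ge B$, the objective of player $i$ is nonincreasing in $x_i$, so its unique minimizer is $\max X_i$. The case $\theta_i\le-B$ is symmetric.

It remains to prove (2.3), whose case $\epsilon=0$ is monotonicity. Let $F$ and $G$ be the objectives of player $i$ at $(x_{-i},\theta_i)$ and $(x'_{-i},\theta'_i)$, with minimizers $z$ and $z'$. By (A1), $F$ is submodular, and for $w\in X_i$,
$$\nabla_{x_i}c_i(w,x'_{-i})\ge\nabla_{x_i}c_i(w,x'_{-i}\vee x_{-i})\ge\nabla_{x_i}c_i(w,x_{-i})-L\epsilon b_i .$$
Hence $G-F$ is nondecreasing, and
$$G(z')-G(z\wedge z')\ge F(z')-F(z\wedge z')\ge F(z\vee z')-F(z)\ge0.$$
Uniqueness gives $z'=z\wedge z'\le z$. ■

**Proof of Lemma 3.1.** The sequence $w_n=h_{\theta-\eta/4}^n(z)$ is nonincreasing and dominates the given iterates. Its total $\ell_1$ length is at most $W$. Hence, for some $1\le n\le q$,
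$$w_{n-1}\le w_n+W/q\le w_n+\eta/(4L).$$
By (2.3), $w_n=h_{\theta-\eta/4}(w_{n-1})\le h_\theta(w_n)$. Thus $w_n$ is a subsolution for $\theta$ below $z$, and $w_q\le w_n\le\mathcal D_\theta z$. ■

**Proof of Lemma 4.1.** Put $t=t^+(a)$. If $t+\eta\ge2B$, the event in (4.7) is empty. Otherwise $J(t)=a$, and (2.2) gives $J(t+\eta)\ge a+\eta t/v+\kappa$. Chernoff's bound proves (4.7).

Now put $t=t^-(a)$. The first inequality in (4.8) holds because $-t+\eta/2>-2B$. If $t\le\eta/4$, Chebyshev's inequality gives
$$\mathbb P\{\bar\zeta>\eta/4\}\le\frac{16v}{N\eta^2}\le\frac12,$$
which suffices.

If $t>\eta/4$, choose $\lambda<0$ with $\Lambda'(\lambda)=-t+\eta/4$. Tilt the law of each observation by $e^{\lambda\zeta-\Lambda(\lambda)}$. The tilted mean is $-t+\eta/4$, and the tilted variance is at most $v$. By Chebyshev's inequality, the event $\{-t\le\bar\zeta\le-t+\eta/2\}$ has tilted probability at least $\frac12$. On this event, the density of the original law with respect to the tilted law is
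$$e^{-N(\lambda\bar\zeta-\Lambda(\lambda))}\ge e^{-N(-\lambda t-\Lambda(\lambda))}\ge e^{-NJ(-t)}\ge e^{-Na}.$$
This proves (4.8). ■

**Proof of Lemma 4.2.** Call an epoch marked if it is a surge or a reset. There are almost surely finitely many surges. Up to a null set, the conclusion can therefore fail only if no epoch is marked, or if there is a last marked epoch and it is a surge.

The first event has probability at most $\exp(-\sum_j\pi_j)$. For the second, let $Q_j$ be the probability that no epoch after $j$ is marked. By independence, its probability is $\sum_jp_jQ_j\le\rho\sum_jπ_jQ_j$. The last sum is the probability that a last marked epoch exists and is a reset, so it is at most one. ■
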